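# The smallest Bayesian tolerance region, with an application to normal samples and random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the smallest $(\delta,\alpha)$-tolerance region for a Gaussian future variable is an interval. For a normal sample and for balanced random effects models, under the standard noninformative priors, we prove that it is. This holds for every sample size or number of groups from two onwards, every confidence level, and every content $1-\delta\ge 1/2$. We deduce that the classical frequentist interval $\bar X\pm kS$ is optimal among sets of arbitrary shape. In general the answer is negative. For known variance we find the exact point at which the smallest region becomes disconnected. For symmetric unimodal posteriors we show that disconnected sets save at most a fraction $\delta$ of the length, and that this bound is sharp.

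## 1 Introduction

A $(\delta,\alpha)$-tolerance region is a set that contains a fraction $1-\delta$ of a population, with confidence or posterior probability $1-\alpha$. The definition allows any measurable set. For a normal population one always uses an interval, and a shorter interval is considered better. It is then natural to ask whether a set of another shape could be smaller still.

For the other common type of tolerance region, which prescribes the *expected* content, this is a classical matter. The constraint is linear in the indicator of the region, and Fraser and Guttman [9] obtained optimal regions by reduction to a testing problem. The Bayesian solution is a level set of the predictive density. The $(\delta,\alpha)$-constraint bounds a quantile of the content instead. It is neither linear nor convex, and this argument is not available.

The two-sided normal $(\delta,\alpha)$-interval goes back to Wald and Wolfowitz [11], and the Bayesian formulation to Aitchison [2]; see [10] for a general account. Blumenthal [3] proved admissibility results in location models, among all regions for the expectation criterion, but among intervals for the $(\delta,\alpha)$-criterion. Chen and van der Vaart [6] point out that the definition leaves the shape free and that one might minimize volume. They then minimize over intervals, and show that under a symmetry condition the shortest one is centered at the posterior mean. Recent work on short nonparametric tolerance limits [7] also optimizes over intervals. We know of no earlier finite sample comparison of the normal $(\delta,\alpha)$-interval with general sets.

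One might expect that a rearrangement argument settles the question, but this is not so. Removing the middle of an interval and adding it to the ends *increases* the content under normal laws whose mean is far from the middle. Thus the answer depends on how the posterior distribution weighs gains against losses.

In this paper we bound both the gains and the losses of an arbitrary set in terms of a single number, which measures its gaps. In Section 3 we use this to prove the main result: in the standard models the interval of [6] is the unique smallest tolerance region among all Borel sets. In Section 4 we study when disconnected regions are smaller, and by how much. Section 5 gives the frequentist consequences, and Section 6 contains two technical lemmas.

## 2 Definitions and setup

### 2.1 Regions of arbitrary shape

The future variable has distribution $Q_{\nu,\tau}=N(\nu,\tau^2)$. We write $\Pi$ for the posterior distribution of $\theta=(\nu,\tau)$ given the data $X$, and $|R|$ for the Lebesgue measure of $R$. We abbreviate $p=1-\delta$. For a Borel set $R\subset\mathbb R$ of finite measure, let
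$$G_R=\{(\nu,\tau): Q_{\nu,\tau}(R)\ge p\}.$$
This set is closed in the half plane $\tau>0$, and its sections at fixed $\tau$ are compact. The set $R$ is a *Bayesian $(\delta,\alpha)$-tolerance region* if $\Pi(G_R)\ge1-\alpha$. It is *smallest* if it minimizes $|R|$ under this constraint. Sets that differ by a null set are identified.

All posteriors in this paper are *symmetric unimodal*. By this we mean that there is a number $\hat\nu$ such that, given $\tau$, the variable $\nu-\hat\nu$ has an even density that is nonincreasing on $(0,\infty)$. This is the setting of Lemma 3.1 in [6]. In the proofs we take $\hat\nu=0$.

### 2.2 Intervals

For $w\ge0$, let $b(w)$ be the solution $b>0$ of
$$\Phi(b-w)-\Phi(-b-w)=p .$$
We write $a(w)$ for this function in the special case $p=1/2$. Then $a(w)>w$, and $b(w)\ge a(w)$ if $p\ge1/2$.

The interval $[-B,B]$ has content at least $p$ if and only if $B/\tau\ge b(|\nu|/\tau)$. Hence the shortest tolerance interval is $[\hat\nu-\hat B,\hat\nu+\hat B]$, where $\hat B$ is the $(1-\alpha)$-quantile of the posterior distribution of $\tau\, b(|\nu-\hat\nu|/\tau)$.

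We shall compare sets through the mixture density
$$f_w(x)=\tfrac12\phi(x-w)+\tfrac12\phi(x+w)=\phi(x)e^{-w^2/2}\cosh(wx),$$
which gives mass $p$ to $[-b(w),b(w)]$. Its logarithmic derivative $w\tanh(wx)-x$ is concave on $[0,\infty)$ and vanishes at zero. Therefore $f_w$ is unimodal on $[0,\infty)$. It is decreasing on $[w,\infty)$. Define
$$L(w)=\log\frac{f_w(0)}{f_w(b(w))}=\tfrac12b(w)^2-\log\cosh\bigl(w\,b(w)\bigr).$$
Implicit differentiation gives
$$b'(w)=\tanh\bigl(w\,b(w)\bigr),\qquad L'(w)=-w\tanh^2\bigl(w\,b(w)\bigr). \tag{2.1}$$
Thus $L$ decreases strictly to $-\infty$. Also $L(1)>0$, because $\cosh x<e^{x^2/2}$ for $x>0$. So $L$ has a unique zero $w_*>1$, and we set $b_*=b(w_*)$. For $\delta=0.5,\ 0.1,\ 0.05$ the value of $w_*$ is approximately $1.11,\ 1.74,\ 2.02$. By unimodality,
$$\{x: f_w(x)\ge f_w(b(w))\}=[-b(w),b(w)],\qquad\text{if } w\le w_*. \tag{2.2}$$

### 2.3 Reduction to pairs of means

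Say that a set $R$ *spans* $w\ge 0$ if there is a $c\in\mathbb R$ such that both $Q_{c-w,1}(R)\ge p$ and $Q_{c+w,1}(R)\ge p$. The following lemma removes the need to know the location or shape of $G_R$. It rests on the one-dimensional Brunn–Minkowski inequality.

**Lemma 2.1.** *If the posterior is symmetric unimodal with $\hat\nu=0$, then*
$$\Pi(G_R)\le\Pi\bigl((\nu,\tau): R/\tau \text{ spans } |\nu|/\tau\bigr).$$

*Proof.* If $C$ is the section of $G_R$ at $\tau$, then the section of the set on the right is $\tilde C=(C-C)/2$. Suppose that $C_r=C\cap[-r,r]$ is nonempty. Then $\tilde C\cap[-r,r]$ contains $(C_r-\min C_r)/2$ and its reflection, and so has measure at least $|C_r|$. The conditional law of $\nu$ given $\tau$ is a mixture of uniform laws on intervals $[-r,r]$, and the result follows. ∎

We also use a result of Aishwarya and Li ([1], Theorem 1.3, in dimension one). Let $\Lambda$ be a finite measure on $\mathbb R$, and let $T\Lambda$ be its image under a 1-Lipschitz map $T:\mathbb R\to\mathbb R$. Then
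$$\int(\Lambda*\phi-\lambda)_+\,dx\le\int\bigl((T\Lambda)*\phi-\lambda\bigr)_+\,dx,\qquad\lambda>0. \tag{2.3}$$

**Lemma 2.2.** *If $R$ spans $w$, then $|R|\ge 2b(w\wedge w_*)$.*

*Proof.* Translate $R$ so that $c=0$. Set $w_0=w\wedge w_*$ and $\lambda=f_{w_0}(b(w_0))$. If $w>w_0$, apply (2.3) with $T(z)=zw_0/w$. In either case we obtain, using (2.2) in the last step,
$$p\le\int_Rf_w\le\lambda|R|+\int(f_w-\lambda)_+\le\lambda|R|+\int(f_{w_0}-\lambda)_+=\lambda|R|+p-2\lambda b(w_0).\qquad∎$$

## 3 Data from a normal sample or a random effects model

We consider posteriors of the following form. Given the data, and possibly a nuisance parameter $\psi$,
$$\tau^2=u+v,\qquad \nu\mid u\sim N(\hat\nu,u/m),\qquad u\text{ has density } g(u)\,u^{-(m+1)/2}\text{ on }(0,\infty). \tag{3.1}$$
Here $m\ge2$ and $v\ge0$ are constants, and $g$ is a nonnegative, nondecreasing function. Both $v$ and $g$ may depend on $\psi$, but $\hat\nu$ may not.

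**Theorem 3.1.** *Suppose that $\delta\le1/2$ and that the posterior satisfies (3.1). Then for every $B>0$ and every Borel set $R$ with $|R|=2B$,*
$$\Pi(G_R)\le\Pi\bigl(G_{[\hat\nu-B,\hat\nu+B]}\bigr).$$
*If the right side is positive, then equality holds only for $R=[\hat\nu-B,\hat\nu+B]$. Consequently, for every $\alpha\in(0,1)$ the interval $[\hat\nu-\hat B,\hat\nu+\hat B]$ is the unique smallest Bayesian $(\delta,\alpha)$-tolerance region.*

**Example 3.1** (Normal sample). Let $X_1,\dots,X_n$ be a sample from $N(\nu,\tau^2)$, with $n\ge2$, sample mean $\bar X$ and sample variance $S^2$. Under the prior $d\nu\,d\tau/\tau$, condition (3.1) holds with $\hat\nu=\bar X$, $m=n$, $v=0$ and $g(u)\propto e^{-(n-1)S^2/(2u)}$.

**Example 3.2** (Balanced random effects). Let $X_{ik}=\nu+\gamma_i+e_{ik}$, for $m\ge2$ groups of size $n\ge 2$, with independent $\gamma_i\sim N(0,d^2)$ and $e_{ik}\sim N(0,\sigma^2)$. An observation from a new group has variance $\tau^2=u+v$, where
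$$u=d^2+\sigma^2/n,\qquad v=(1-1/n)\sigma^2.$$
The group means are a sample from $N(\nu,u)$. They are independent of the within-group contrasts, whose law depends on $\sigma^2$ only.

Take a flat prior on $\nu$ and a prior density $\pi(d^2,\sigma^2)$ that gives a proper posterior. Given $\psi=\sigma^2$, the posterior has the form (3.1) with $\hat\nu=\bar X$ and
$$g(u)\propto u\,\pi(u-\sigma^2/n,\sigma^2)\,1\{u>\sigma^2/n\}\,\exp\Bigl(-\frac1{2u}\sum_i(\bar X_i-\bar X)^2\Bigr).$$
Thus the theorem applies whenever $(nd^2+\sigma^2)\pi(d^2,\sigma^2)$ is nondecreasing in $d^2$. This includes the prior $\sigma^{-2}(nd^2+\sigma^2)^{-1}$ of Box and Tiao [4], and priors that are flat in $d^2$. Balanced nested designs with more levels are treated in the same way, with $u$ the variance of a top-level group mean and $\psi$ the lower variance components.

The theorem does not cover inverse gamma priors on $d^2$. Nor does it cover unbalanced designs, where the conditional mean of $\nu$ depends on the variance components.

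### 3.1 The defect of a set

An informal explanation of the theorem is as follows. Cut $(-\varepsilon,\varepsilon)$ out of $[-1,1]$ and add $\varepsilon$ at both ends. The factor by which this set must be dilated to have content $p$ under $N(w,1)$ is
$$b(w)\bigl(1+\varepsilon(e^{L(w)}-1)+o(\varepsilon)\bigr).$$
So the hole is harmful for $w<w_*$ and helpful for $w>w_*$. Under (3.1) the first range carries more weight. To make this a proof we need a substitute for $\varepsilon$ that applies to every set, whether or not it is close to an interval.

For a set $R$ of finite measure, define the depth of a point $x$ by
$$\mu_R(x)=|R\cap(-\infty,x]|\wedge|R\cap[x,\infty)|.$$
If $|R|=2$ and $0<y<1$, then $\{\mu_R\ge y\}$ is a compact interval $[l_y,r_y]$. Its length is $2-2y+\Delta(y)$, where $\Delta(y)=|[l_y,r_y]\setminus R|$. We define the *defect* of $R$ as
$$D=\int_0^1\bigl(\Delta(y)\wedge2\bigr)\,dy .$$
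The defect is translation invariant and lies in $[0,2]$. It vanishes only if $R$ is an interval.

Set $\eta(x)=2\log\cosh x-x$, and
$$\kappa(w)=\tfrac14(1-w^4)\quad(w\le1),\qquad\qquad \zeta(w)=\tfrac12a(w)\sqrt{\eta(w^2)}\quad(w>w_*).$$
The second function is well defined if $p\ge1/2$. Indeed, for $w>w_*$ we have $f_w(0)<f_w(b(w))\le f_w(w)$, and hence
$$e^{-\eta(w^2)/2}=f_w(0)/f_w(w)<1. \tag{3.2}$$

**Lemma 3.1.** *Let $p\ge1/2$, and let $R$ have measure 2 and defect $D$. Suppose that $sR$ spans $w$, for some $s>0$.*

1. *If $w\le1$, then $\log s\ge\log b(w)+\kappa(w)D/2$.*
2. *If $w>w_*$, then $\log s\ge\log b(w)-\zeta(w)D/2$.*

*Proof.* We omit the argument $w$ from $a$, $b$, $\kappa$ and $\zeta$. Translate $R$ so that $Q_{\pm w,1}(sR)\ge p$. Then
$$\int_{sR}f_w\ge\int_{-b}^bf_w. \tag{3.3}$$

*Part 1.* Set $M=14/3$. We compare $K(t)=f_w(bt)/f_w(b)$ with the truncated tent function
$$K_0(t)=1+\kappa-\kappa\,(|t|\wedge M).$$
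Since $\kappa\le 1/4$, we have $K_0\ge1/12$. We claim that $K\ge K_0$ on $[-1,1]$ and $K\le K_0$ elsewhere.

By Lemma 6.1, $K(0)\ge K_0(0)$, and clearly $K(1)=K_0(1)$. Because $b\ge w$, for $t\ge1$,
$$K(t)\le e^{b^2(1-t^2)/2+bw(t-1)}\le e^{-b^2(t-1)^2/2}.$$
As $b\ge a(0)>2/3$, this gives $K(t)\le e^{-242/81}<1/12$ for $t\ge M$. Next, the function
$$\frac{f_w''(x)}{x^2f_w(x)}=1-\frac{1-w^2}{x^2}-\frac{2w\tanh(wx)}x$$
is increasing in $x>0$. Hence $K-K_0$ is concave on some interval $[0,t_1]$ and convex on $[t_1,M]$. If $t_1\ge1$, concavity gives the claimed signs on $[0,t_1]$, and convexity then gives them on $[t_1,M]$. If $t_1<1$, we use convexity first and concavity second. This proves the claim.

Let $\rho=s/b$, so that $\rho\ge1$ by Lemma 2.2. If $\rho\ge4/3$, then $\log\rho>1/4\ge\kappa D/2$ and we are done. So assume that $\rho<4/3$. By the claim, $[-1,1]$ maximizes the integral of $K-K_0$ over all sets. Together with (3.3) this gives
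$$\int_{\rho R}K_0\ge\int_{-1}^1K_0=2+\kappa. \tag{3.4}$$
The maps $y\mapsto l_y$ and $y\mapsto r_y$ are quantile transforms of the left and right halves of $R$. Therefore
$$\begin{aligned}\int_{\rho R}(|t|\wedge M)\,dt&=\rho\int_0^1\bigl[(\rho|l_y|\wedge M)+(\rho|r_y|\wedge M)\bigr]dy\\&\ge\rho\int_0^1\bigl[\rho(2-2y+\Delta(y))\wedge M\bigr]dy\\&\ge\rho\int_0^1\bigl[\rho(2-2y)+(\Delta(y)\wedge2)\bigr]dy=\rho^2+\rho D,\end{aligned}$$
where the last inequality uses $\rho\ge1$ and $2\rho+2\le M$. Substituting this in (3.4), we find
$$2(\rho-1)-\kappa(\rho-1)^2\ge\kappa\rho D.$$
Hence $\log\rho\ge1-1/\rho\ge\kappa D/2$.

*Part 2.* We may assume that $s<b$. Let $\lambda=f_w(b)$ and $H=[-w,w]\setminus sR$. We have $f_w\le\lambda$ outside $[-b,b]$, and $f_w\ge\lambda$ on $\{w\le|x|\le b\}$. Subtracting $\lambda$ from the integrands in (3.3), we obtain
$$2(b-s)\le\int_H(1-f_w/\lambda)\,dx. \tag{3.5}$$
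We shall bound the integrand by a multiple of the depth. Fix $x\in[-w,w]$, and write
$$t=w-|x|,\qquad t_0=\sqrt{\eta(w^2)},\qquad J(t)=\int_0^te^{-z^2/2}\,dz .$$

Since $f_w(x)=\frac12\phi(t)(1+e^{-2w|x|})$, we have $f_w(x)/f_w(w)\ge e^{-t^2/2}$. By unimodality and (3.2), also $f_w(x)/f_w(w)\ge e^{-t_0^2/2}$. Because $\lambda\le f_w(w)$, Chebyshev's integral inequality gives
$$1-f_w(x)/\lambda\le\int_0^{t\wedge t_0}ze^{-z^2/2}\,dz\le\tfrac12(t\wedge t_0)J(t\wedge t_0)\le\tfrac12t_0J(t). \tag{3.6}$$

Let $\xi=\Phi^{-1}(p)\ge0$. A subset of $[w,\infty)$ of measure $z$ has $Q_{w,1}$-mass at most $\Phi(z)-1/2$. It follows that $sR\cap[w,\infty)$ contains a set of measure $\xi$, and that this set has mass at most $p-1/2$. On the remainder of $sR\cap[x,\infty)$ we bound the density by $\phi(0)$, to find
$$p\le Q_{w,1}(sR)\le\Phi(x-w)+p-\tfrac12+\phi(0)\bigl(|sR\cap[x,\infty)|-\xi\bigr).$$
This says that $|sR\cap[x,\infty)|\ge\xi+J(w-x)$. The same argument applies on the left, with the mean $-w$. Hence $\mu_{sR}(x)\ge\xi+J(t)$.

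By Lemma 6.1, $b\le a+\xi$. Since also $J(t)\le w\le a$, we have
$$bJ(t)\le a\bigl(J(t)+\xi\bigr)\le a\,\mu_{sR}(x).$$
So the right side of (3.6) is at most $(\zeta/b)\mu_{sR}(x)$. Finally, since $|H|\le2b$ and $s<b$,
$$\int_H\mu_{sR}\,dx=s\int_0^1\bigl|H\cap[sl_y,sr_y]\bigr|\,dy\le s\int_0^1\bigl(s\Delta(y)\wedge2b\bigr)\,dy\le sbD .$$
Now (3.5) gives $2(b-s)\le\zeta sD$, whence $\log(b/s)\le b/s-1\le\zeta D/2$. ∎

### 3.2 Proof of Theorem 3.1

It suffices to prove the inequality and its strictness conditionally on $\psi$. Let $I=[-B,B]$, and let $D$ be the defect of $R/B$.

If $D=0$, then $R$ is a translate of $I$, and the sections of $G_R$ are translates of those of $G_I$. The assertion then follows from the strict unimodality of the normal density. Assume from now on that $D>0$.

We use the coordinates $w=|\nu|/\tau$ and $s=B/\tau$, in which $G_I=\{s\ge b(w)\}$. Lemmas 2.1, 2.2 and 3.1 give
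$$\Pi(G_R)\le\Pi(G_I)-\Pi(E_-)+\Pi(E_+),$$
where
$$\begin{aligned}E_-&=\{w\le1,\ \ b(w)\le s<b(w)e^{\kappa(w)D/2}\},\\ E_+&=\{w>w_*,\ \ b_*\vee b(w)e^{-\zeta(w)D/2}\le s<b(w)\}.\end{aligned}$$

These two sets are separated in $s$ as well as in $w$. Indeed, $\tanh(bz)/b$ is decreasing in $b$, and $\log\cosh(b_*w_*)=b_*^2/2$. So by (2.1), for $w\le1$,
$$\log\frac{b_*}{b(w)}\ge\int_w^{w_*}\frac{\tanh(b_*z)}{b_*}\,dz=\frac12-\frac{\log\cosh(b_*w)}{b_*^2}\ge\frac{1-w^2}2\ge\kappa(w).$$
Since $D\le2$, we have $s<b_*$ on $E_-$, whereas $s\ge b_*$ on $E_+$.

Let $\ell=\tau^2/u$. For $s<B/\sqrt v$ this is a nondecreasing function of $s$, with values in $[1,\infty)$. By a change of variables in (3.1), the density of $(w,\log s)$ is
$$q(w,s)=\tilde g(s)\cdot\chi(\ell,w)\cdot s^{m-1}e^{-mw^2/2},\qquad \chi(\ell,w)=\ell\,\bigl(\ell e^{-(\ell-1)w^2}\bigr)^{m/2}.$$
Here $\tilde g(s)$ is a constant times $g(B^2/s^2-v)$, and is zero for $s\ge B/\sqrt v$. In particular $\tilde g$ is nonincreasing.

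If $\tilde g(b_*)=0$, then $\Pi(E_+)=0$. If in addition $\Pi(G_I)>0$, then $\tilde g$ is positive in a neighbourhood of $b(0)$, so that $\Pi(E_-)>0$. This settles that case. Assume that $\tilde g(b_*)>0$. We compare the three factors of $q$ on the two sets.

*First factor.* It is at least $\tilde g(b_*)$ on $E_-$ and at most $\tilde g(b_*)$ on $E_+$.

*Second factor.* Let $\ell_*$ be the value of $\ell$ at $s=b_*$, and put $c=1\wedge\chi(\ell_*,1)$. Define
$$\omega(x)=\sup_{\ell\ge1}\ell^2e^{-(\ell-1)x}=\begin{cases}4x^{-2}e^{x-2},&x\le2,\\1,&x\ge2.\end{cases}$$
The function $\chi$ is nonincreasing in $w$. The function $\log\chi(\cdot,1)$ is concave and vanishes at $\ell=1$. On $E_-$ we have $1\le\ell\le\ell_*$, and hence $\chi(\ell,w)\ge\chi(\ell,1)\ge c$.

On $E_+$ we have $\ell\ge\ell_*$ and $w>1$, and we claim that $\chi(\ell,w)\le c\,\omega(w^2)$. If $c<1$, this holds because concavity gives $\chi(\ell,1)\le c$, while $\omega\ge1$. If $c=1$, it holds because $\ell e^{-(\ell-1)w^2}\le1$ and $m/2\ge1$.

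*Third factor.* It is at least $b(w)^{m-1}e^{-mw^2/2}$ on $E_-$, and at most this number on $E_+$. Write
$$b^{m-1}e^{-mw^2/2}=r(w)\,a\,e^{-w^2},\qquad r(w)=\frac ba\,\bigl(be^{-w^2/2}\bigr)^{m-2}.$$
By (2.1), $(\log b)'=\tanh(bw)/b$. This is at most $w$, and it is at most $(\log a)'$ because $b\ge a$. Thus $r$ is nonincreasing.

Put $C=\tilde g(b_*)\,c\,r(1)>0$. We have shown that $q\ge C\,ae^{-w^2}$ on $E_-$ and $q\le C\,\omega(w^2)\,ae^{-w^2}$ on $E_+$. Integrating first over $\log s$, we obtain
$$\Pi(E_-)-\Pi(E_+)\ge\frac{CD}2\Bigl[\int_0^1\kappa\, a\,e^{-w^2}dw-\int_{w_*}^\infty\zeta\, a\,\omega(w^2)e^{-w^2}dw\Bigr].$$
The right side is strictly positive by Lemma 6.2. This proves the inequality and the statement on equality.

For the final assertion, note that $F(B)=\Pi(G_{[-B,B]})$ is continuous, so that $F(\hat B)=1-\alpha$. A tolerance region $R$ of measure $2B\le2\hat B$ satisfies $1-\alpha\le\Pi(G_R)\le F(B)$. This forces $B=\hat B$ and equality throughout, and hence $R=[-\hat B,\hat B]$. ∎

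## 4 Disconnected tolerance regions

In this section $\delta\in(0,1)$ is arbitrary.

### 4.1 Known variance

If $\tau$ is known, the question has an exact answer. The transition occurs when the two extreme means cease to be least favourable. A similar mechanism is familiar from minimax problems for a bounded normal mean [5, 8].

**Theorem 4.1.** *Suppose that $\tau$ is known and that the posterior is symmetric unimodal. Let $h$ be the $(1-\alpha)$-quantile of $|\nu-\hat\nu|/\tau$. Then the shortest tolerance interval is a smallest tolerance region if and only if $h\le w_*$.*

*Proof.* Take $\tau=1$, so that $\hat B=b(h)$. By Lemma 2.1, every tolerance region spans some $w\ge h$. If $h\le w_*$, then its measure is at least $2b(h)$ by Lemma 2.2.

If $h>w_*$, choose $\beta$ with $e^{L(h)}<\beta<1$, and let
$$R_\varepsilon=\{x:\varepsilon\le|x|/\hat B\le1+\beta\varepsilon\}. \tag{4.1}$$
Then $|R_\varepsilon|<2\hat B$. The derivative of $Q_{w,1}(R_\varepsilon)$ at $\varepsilon=0$ is $2\hat B\bigl(\beta f_w(\hat B)-f_w(0)\bigr)$. This is positive for $w$ in a neighbourhood of $h$. On the remainder of $[0,h]$, the difference $Q_{w,1}(R_0)-p$ is bounded away from zero. Hence for small $\varepsilon$ the symmetric set $R_\varepsilon$ has content at least $p$ for all $|\nu|\le h$, and so is a tolerance region. ∎

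For instance, let $\delta=0.1$ and $\alpha=0.05$, and let the posterior of $\nu$ be normal. The interval stops being smallest when the posterior standard deviation exceeds about $0.89\,\tau$. This is the case for a single observation and a flat prior.

### 4.2 The largest possible saving

**Theorem 4.2.** *If the posterior is symmetric unimodal, then every Bayesian $(\delta,\alpha)$-tolerance region satisfies $|R|\ge(1-\delta)\,2\hat B$. For no $\delta$ and $\alpha$ can the factor $1-\delta$ be increased.*

*Proof.* Suppose that $C=\{z:Q_{z,1}(R)\ge p\}$ has measure $2w>0$, and write $b=b(w)$. We first show that $|R|\ge2pb$.

Let $\Lambda$ be Lebesgue measure on $C$, plus atoms of size $c>0$ at $\min C$ and $\max C$. The map $T(z)=|C\cap(-\infty,z]|-w$ is 1-Lipschitz. The image $\Lambda_0=T\Lambda$ is Lebesgue measure on $[-w,w]$, plus atoms of size $c$ at $\pm w$. Therefore
$$\Lambda_0*\phi(x)-1=2f_w(x)\Bigl(c-\int_w^\infty e^{(w^2-t^2)/2}\frac{\cosh(tx)}{\cosh(wx)}\,dt\Bigr).$$
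The integral increases in $|x|$, so we can choose $c$ such that $\{\Lambda_0*\phi\ge1\}=[-b,b]$. By (2.3) with $\lambda=1$,
$$p(2w+2c)\le\int_R\Lambda*\phi\le|R|+\int_{-b}^b(\Lambda_0*\phi-1)\le|R|+2cp+2(w\wedge b)-2b .$$
Hence $|R|\ge2b-2(1-p)(w\wedge b)\ge2pb$.

Now let $R$ be a tolerance region of measure $2B$, and apply the preceding bound to $R/\tau$. It shows that each section of $G_R$ has measure at most that of the corresponding section of $G_{[-B/p,B/p]}$. The latter section is centered at zero. Thus $[-B/p,B/p]$ is a tolerance interval, and $B/p\ge\hat B$.

For sharpness, take $\tau=1$ known and let $h\to\infty$ in the setting of Theorem 4.1. Then $\hat B/h\to1$. Fix $p'\in(p,1)$, and let $A$ be a periodic set of density $p'$. If the period is small enough and $M$ is large enough, then $Q_{z,1}(A\cap[z-M,z+M])\ge p$ for all $z$. Hence $A\cap[-h-M,h+M]$ is a tolerance region, and its measure is $2p'h+O(1)$. ∎

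### 4.3 Unknown variance

Consider the posterior given by
$$\tau^2\sim j/\chi^2_j,\qquad \nu\mid\tau\sim N(0,\tau^2/m). \tag{4.2}$$
Up to location and scale, this arises in linear regression under the standard noninformative prior, with $j$ residual degrees of freedom and leverage $1/m$ at the point of prediction. For $\delta\le 1/2$ it is covered by Theorem 3.1 if $m\ge j+1\ge2$. The following result shows that some restriction on $m$ and some restriction on $\delta$ are both necessary.

**Theorem 4.3.** *Under (4.2), there is a tolerance region consisting of two intervals that is smaller than every tolerance interval, in each of the following cases:*

1. *$\delta$, $\alpha$ and $j$ are arbitrary and $m$ is sufficiently small;*
2. *$m=j+1=n\ge2$ is arbitrary, $1-\delta$ is sufficiently small, and then $\alpha$ is sufficiently small.*

*Proof.* With $w=|\nu|/\tau$ and $s=\hat B/\tau$, the density of $(w,\log s)$ is proportional to
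$$q(w,s)=s^je^{-js^2/(2\hat B^2)}e^{-mw^2/2}.$$
We first show that the conclusion holds whenever
$$\int_0^\infty q(w,b(w))\,\bigl(1-e^{L(w)}\bigr)\,dw>0. \tag{4.3}$$
Choose $\beta\in(0,1)$ such that (4.3) remains true with $\beta-e^L$ in place of $1-e^L$, and define $R_\varepsilon$ by (4.1). Writing $F_w(s)=Q_{w,1}[-s,s]$, the content of $R_\varepsilon$ is $F_w(s+\beta\varepsilon s)-F_w(\varepsilon s)$. For fixed $w$ and $s$ near $b(w)$, the implicit function theorem shows that this is at least $p$ if and only if
$$\log s\ge\log b(w)-\varepsilon(\beta-e^{L(w)})+o(\varepsilon).$$

Because $b(w)-w$ is bounded, there is a $c>0$ such that $F_w(s)\ge p+c\,((s-b(w))\wedge1)$ for all $w$ and all $s\ge b(w)$. Also $F_w(\varepsilon s)\le\varepsilon s$. Hence every point of $G_{R_0}\setminus G_{R_\varepsilon}$ satisfies either $s>c/\varepsilon$ or $1\le s/b(w)\le(1-\varepsilon/c)^{-1}$. The first event is independent of $w$ and has probability $o(\varepsilon)$. The second has conditional probability $O(\varepsilon)$, uniformly in $w$. Fatou's lemma now gives
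$$\liminf_{\varepsilon\downarrow0}\bigl(\Pi(G_{R_\varepsilon})-\Pi(G_{R_0})\bigr)/\varepsilon>0 .$$
So $R_\varepsilon$ is a tolerance region for small $\varepsilon$, and it is smaller than the shortest interval $R_0$.

In case 1, let $m\to0$, so that $\hat B\to\infty$. The part of (4.3) over $[0,w_*]$ remains bounded. The rest tends to infinity by Fatou's lemma.

In case 2, we have $\hat B\to\infty$ as $\alpha\to0$, and the integral in (4.3) tends to
$$\int_0^\infty b^{n-1}e^{-nw^2/2}(1-e^L)\,dw.$$
As $p\to0$, we have $b(w)/b(0)\to e^{w^2/2}$ and $(1-e^{L(w)})/b(w)^2\to(w^2-1)/2$, uniformly on $[0,2]$. In particular $w_*<2$ eventually, and then the integrand is positive beyond 2. After division by $b(0)^{n+1}$, the integral therefore has limit inferior at least $\frac12\int_0^2e^{w^2/2}(w^2-1)\,dw>0$. ∎

## 5 Frequentist optimality of the classical interval

Return to the normal sample of Example 3.1. A jointly measurable random set $\mathcal R(X)$ is a frequentist $(\delta,\alpha)$-tolerance region if $P_\theta(\theta\in G_{\mathcal R(X)})\ge1-\alpha$ for all $\theta$. Let $k$ be the exact two-sided tolerance factor, for which $\bar X\pm kS$ has confidence $1-\alpha$.

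**Corollary 5.1.** *Let $n\ge2$, $\delta\le1/2$ and $\alpha\in(0,1)$.*

1. *If $R$ is a Borel set such that $\bar X+SR$ is a frequentist $(\delta,\alpha)$-tolerance region, then $|R|\ge2k$, with equality only for $R=[-k,k]$.*
2. *If $k'<k$, then no frequentist $(\delta,\alpha)$-tolerance region, equivariant or not, satisfies $|\mathcal R(X)|\le2k'S$ almost surely.*

*Proof.* The law of the pivot $V=((\nu-\bar X)/S,\ \tau/S)$ is free of $\theta$, and has the form (3.1) with $\hat\nu=0$, $m=n$ and $v=0$. The confidence of $\bar X+SR$ is $P(V\in G_R)$. So part 1 follows from Theorem 3.1.

For part 2 we use the averaging argument of Hunt and Stein. Let $F(B)=P(V\in G_{[-B,B]})$, and let $\Pi_0$ be the measure $d\nu\,d\tau/\tau$. Set
$$\Theta_T=\{|\nu|\le Te^T,\ |\log\tau|\le T\}.$$
The standardized residuals $e=((X_i-\bar X)/S)_i$ are independent of $V$. For fixed $V$, the map $\theta\mapsto(\bar X,S)=(\nu-\tau V_1/V_2,\ \tau/V_2)$ preserves $\Pi_0$. By Fubini's theorem and Theorem 3.1,
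$$\begin{aligned}&\int P_\theta\bigl(\theta\in G_{\mathcal R(X)},\ (\bar X,S)\in\Theta_T\bigr)\,d\Pi_0(\theta)\\&\qquad=\int_{\Theta_T}P\bigl(V\in G_{(\mathcal R(x+se)-x)/s}\bigr)\,d\Pi_0(x,s)\le F(k')\,\Pi_0(\Theta_T).\end{aligned}$$
Now restrict the left side to $|\nu|\le(T-\sqrt T)e^T$ and $|\log\tau|\le T-\sqrt T$. On this set $P_\theta((\bar X,S)\in\Theta_T)\to1$ uniformly as $T\to\infty$, and the set has measure $(1-o(1))\Pi_0(\Theta_T)$. Hence
$$\inf_\theta P_\theta(\theta\in G_{\mathcal R(X)})\le F(k')<1-\alpha.\qquad∎$$

The corollary concerns the length relative to $S$. It makes no claim about expected length, which is the criterion in [3].

## 6 Technical lemmas

**Lemma 6.1.** *If $p\ge1/2$, then $b(w)\le a(w)+\Phi^{-1}(p)$ for all $w\ge0$, and $e^{L(w)}\ge1+\kappa(w)$ for $0\le w\le1$.*

*Proof.* Let $\xi=\Phi^{-1}(p)$ and $\bar\Phi=1-\Phi$. By log-concavity, $\bar\Phi(x+\xi)\le2\bar\Phi(x)\bar\Phi(\xi)$ for $x\ge0$. Adding this inequality for $x=a-w$ and $x=a+w$ gives
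$$\bar\Phi(a+\xi-w)+\bar\Phi(a+\xi+w)\le1-p,$$
which is the first assertion.

The function $b\mapsto b^2/2-\log\cosh(bw)$ increases on $[w,\infty)$. So it suffices to prove the second assertion for $p=1/2$. In that case $a(0)=0.6744\ldots$, and $1.25<e^{L(0)}<1.26$. We have
$$\Phi(0.14)-\Phi(-1.64)>0.505,\qquad \Phi(0.06)-\Phi(-2.06)>0.504,$$
so that $a(3/4)<0.89$ and $a(1)<1.06$.

It follows that $\tanh(w\,a(w))\le0.89\,w$ on $[0,1]$. This is immediate for $w\le3/4$. For larger $w$ we use
$$\tanh(1.06w)/w\le\tanh(0.795)/0.75<0.882.$$
By (2.1), $(e^L)'\ge-1.26\,(0.89)^2w^3\ge-w^3$. Therefore $e^{L(w)}\ge5/4-w^4/4$. ∎

**Lemma 6.2.** *If $p\ge1/2$, then*
$$4\int_0^1\kappa\,a\,e^{-w^2}dw>0.435,\qquad 4\int_{w_*}^\infty\zeta\,a\,\omega(w^2)\,e^{-w^2}dw<0.427 .$$

*Proof.* The first inequality follows from $a\ge a(0)>0.674$ and
$$\int_0^1(1-w^4)e^{-w^2}dw=\frac14\int_0^1e^{-w^2}dw+\frac5{4e}>0.646 .$$

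By the substitution $x=w^2$, the second expression equals
$$\int_{w_*^2}^\infty\frac{a(\sqrt x)^2}{x}\,\sqrt{x\,\eta(x)}\;\omega(x)\,e^{-x}\,dx. \tag{6.1}$$
The function $\eta$ is convex, with $\eta(0)=0$, $\eta(1.2)<-0.01$, $\eta(2)<0.66$ and $\eta'<1$. In view of (3.2), this shows that $w_*^2\ge1.2$. It also shows that
$$\eta(x)\le0.825\,(x-1.2)\ \text{ on }[1.2,2],\qquad \eta(x)\le x-1.34\ \text{ on }[2,\infty).$$

For $c>1$ the function $w\mapsto\Phi((c-1)w)-\Phi(-(c+1)w)$ is increasing. It exceeds $0.504$ at $c=1.04$, $w^2=1.2$, and it exceeds $0.5005$ at $c=1.005$, $w^2=2$. Hence $a(w)\le1.04\,w$ for $w^2\ge1.2$, and $a(w)\le1.005\,w$ for $w^2\ge2$.

The part of (6.1) with $x\le2$ is therefore at most
$$(1.04)^2\sqrt{0.825}\;4e^{-2}\int_{1.2}^2\sqrt{1-1.2/x}\;\frac{dx}x<0.121,$$
since the last integral equals $2(\operatorname{artanh}\sqrt{0.4}-\sqrt{0.4})<0.2262$. By the Cauchy–Schwarz inequality, the part with $x\ge2$ is at most
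$$(1.005)^2\int_2^\infty\sqrt{x(x-1.34)}\,e^{-x}dx\le(1.005)^2e^{-2}\sqrt{3\times1.66}<0.306 .\qquad∎$$
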